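# Identification Properties of the Neuro-Fuzzy Minimum Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the rules of a neuro-fuzzy network can be recovered from its output. The networks are unnormalized and have $q$ rules, $r\ge2$ inputs and one known smooth membership function. Their centres lie in the unit cube, with no separation assumed, and the output is observed on a fixed larger cube. With the product rule, or any smooth substitute for the minimum, accuracy $\varepsilon$ requires at least order $\varepsilon^{-(4q-2)}$ noisy random observations. For the minimum rule we prove that the optimal exponent is $\log_2q+O(1)$ when $q<2^{r-1}$, and exactly $r+1$ from there up to $2^{(1+o(1))r^2}$ rules. For Gaussian membership functions it eventually equals $r+4$ if $r$ is even, and grows like $q^{1/r}$ if $r$ is odd. In the uniform norm, the rules are a Lipschitz function of the output up to a threshold of $2^{(1+o(1))r^2}$ rules, and not beyond. If $r\ge2\log_2q+7$, the Lipschitz constant is polynomial in $q$ and independent of $r$, and rule bases with nonnegative weights can be recovered in polynomial time from noisy evaluations at chosen inputs.

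**JEL:** C13; C14; C45

**Keywords:** Fuzzy Logic, Neural Networks, Identification, Minimax Rates, Discrete Tomography

## Introduction

Neuro-fuzzy networks are preferred to black box models because their parameters can be read as rules. With this motive, Gottschling and Kreuter [6] proved universal approximation for networks based on the minimum rule and proposed a differentiable substitute to speed up the fit. They also asked for which problems the minimum is more suitable than the product. Approximation theorems such as [6, 15] leave two basic questions unanswered:

1) Does a good fit reveal the rules? If very different rule bases produce almost the same output, neither can be interpreted.

2) Can the correct rules be found at a reasonable cost in data and computation?

For the Gaussian product rule the answers are discouraging. Such a network has the form of a Gaussian mixture, and estimating $q$ unseparated mixture components to accuracy $\varepsilon$ takes order $\varepsilon^{-(4q-2)}$ observations [3, 7]. An exponential dependence on $q$ is unavoidable [10]. Design guides nevertheless recommend the product, since it is easier to differentiate and neither rule was known to be better [14].

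We show that the minimum rule, with the same smooth membership functions, removes this obstacle. A minimum rule has kinks along the $2^{r-1}$ diagonals through its centre, so the output displays projections of the rule base in all these directions. Hiding a change of parameters from all of them takes a very large number of rules. Table 1 gives the resulting exponents. As in equation (7) of [6], all rules have a common width, which we take as known. We also assume that the output is observed on a cube extending beyond the centres.

| Number of rules | Minimum | Product or quasi-minimum |
|---|---|---|
| $q<2^{r-1}$ | $\lfloor\log_2q\rfloor+2$ to $\lfloor\log_2q\rfloor+3$ | $\ge4q-2$ |
| $2^{r-1}\le q<T_r/2$ | $r+1$ | $\ge4q-2$ |
| $q\ge2^{r^2+r}$, $r$ even | $r+4$ | $\ge4q-2$ |
| $q\to\infty$, $r$ odd and fixed | of order $q^{1/r}$ | $\ge4q-2$ |

Table 1: Exponent of $1/\varepsilon$ in the number of observations needed, for Gaussian membership functions. The number $T_r=2^{(1+o(1))r^2}$ is defined below.

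For five inputs and 100 rules, the exponent is 6 for the minimum and at least 398 for the product. Theorem 1 gives the underlying stability result, Theorem 2 the exponents, and Theorem 3 an algorithm.

It is known that rough kernels can ease estimation. Nguyen [12] obtains bounds independent of the number of components from a polynomial lower bound on the Fourier transform of the kernel. That route is closed here: for $r\ge3$ the transform of an integrable minimum rule has zeros, because the rule is not positive definite [8]. Kinks have also been used to learn ReLU networks from queries [2].

Several of our tools have precedents. Configurations that are invisible in given directions are the switching components of discrete tomography [1]. The halving argument in Lemma 1 is related to partial identification [13]. The extrapolation in Lemma 4 is the robust local inverse of Moitra and Saks [9], and the pruned search in Theorem 3 follows [4]. A dependence on the parity of the dimension appears in the uniqueness theory of Gorin and Koldobskii [5] for powers of the maximum norm.

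## Stable Identification

### Definitions

Let $r\ge2$, let $\|\cdot\|$ be the maximum norm on $\mathbb R^r$, and put $Z=[0,1]^r$ and $K=[-5,5]^r$. The norms $\|f\|_\infty$ and $\|f\|_2$ are taken over $K$.

*Membership function:* an even, infinitely differentiable $g:\mathbb R\to[0,1]$ with $g'(s)<0$ for $s>0$. A Gaussian of any fixed width qualifies.

*Rule base:* a measure $\mu=\sum_j\beta_j[z_j]$, where $[z]$ is the unit mass at $z\in Z$. Put $|\mu|=\sum_j|\beta_j|$. The class $\mathcal R_q$ consists of the rule bases with at most $q$ rules and $|\mu|\le1$.

*Minimum system:*
$$f_\mu(x)=\sum_j\beta_j\min_i g(x_i-z_{j,i})=\int g(\|x-z\|)\,d\mu(z).\tag{1}$$

*Distance between rule bases:* $W(\mu-\mu')$, where
$$W(\nu)=\sup\Big\{\int\varphi\,d\nu:\ \|\varphi\|_{BL}\le1\Big\},\qquad\|\varphi\|_{BL}=\max\{\sup|\varphi|,\operatorname{Lip}\varphi\}.$$
It is enough to define $\varphi$ on the support of $\nu$, since it extends with the same norm. For nonnegative weights of sum one, $W$ is the Wasserstein distance.

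*Threshold number:* $T_r$ is the number of regions into which the hyperplanes $\sigma^\perp$, $\sigma\in\{\pm1\}^r$, cut $\mathbb R^r$. It counts the threshold functions of $r-1$ Boolean variables, and $T_2,\dots,T_6=4,14,104,1882,94572$. Zuev [16] proved that $\log_2T_r=(1+o(1))r^2$.

Constants $C_g,c_g$ depend only on $g$. Constants $C,c$ may also depend on $q$ and $r$. By (1),
$$\|f_\nu\|_\infty\le C_gW(\nu).\tag{2}$$

### Theorem 1

Let $\Lambda(q,r)$ be the least constant such that $W(\mu-\mu')\le\Lambda\|f_\mu-f_{\mu'}\|_\infty$ for all $\mu,\mu'\in\mathcal R_q$.

1. If $2q<T_r$, then $\Lambda(q,r)<\infty$.
2. If $r\ge2\log_2q+2$, then $\Lambda(q,r)\le C_g\,q^{37}$.
3. If $q\ge2^{r^2}$, then $\Lambda(q,r)=\infty$.

Hence the largest number of rules with Lipschitz stable identification is $2^{(1+o(1))r^2}$.

The exponent 37 has not been optimized. The proof uses five lemmas.

For a set $I$ of coordinates and signs $\sigma\in\{\pm1\}^I$, put $\operatorname{osc}(v)=\max_{i\in I}\sigma_iv_i-\min_{i\in I}\sigma_iv_i$. Call a point $p$ of a finite set $S$ *$(k,\tau)$-isolated* if, for some $I$ with $|I|=k$ and some $\sigma$,
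$$\operatorname{osc}(z-p)\ge\tau\|z-p\|\qquad\text{for all }z\in S.$$

### Lemma 1

Let $S\subset\mathbb R^r$ be nonempty.

1. If $|S|<2^k$ with $2\le k\le r$, then $S$ has a $(k,1/(2|S|))$-isolated point.
2. If $|S|<T_r$, then $S$ has an $(r,\tau)$-isolated point, where $\tau\in(0,1]$ depends only on $r$.

### Proof

1\. Start with $B=S$, $I=\{1\}$ and $\sigma_1=1$. We maintain $|B|\le|S|/2^{|I|-1}$, together with the required inequality for all $p\in B$ and $z\in S\setminus B$.

While $|B|\ge2$ we have $|I|<k$, so some coordinate is unused. Let $v$ be a difference of two points of $B$ with $\|v\|=\operatorname{diam}B$. If $|v_1|\ge\|v\|/2$, take an unused $i$ and a sign with $|\sigma_iv_i-v_1|\ge\|v\|/2$. Otherwise take $i$ with $|v_i|=\|v\|$. The same inequality then holds for both signs, and we keep the old sign if $i\in I$.

The values of $\sigma_iz_i-z_1$ on $B$ have a gap of length at least $\operatorname{diam}B/(2|S|)$. Add $i$ to $I$ and replace $B$ by the side of the gap with fewer points. Both properties persist. When $B$ is a single point, enlarge $I$ to size $k$, which cannot decrease osc.

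2\. Choose a vector $a$ with $\sum_i|a_i|=1$ inside each of the $T_r$ regions. Let $\tau$ be the least of all the numbers $|a\cdot\sigma|$. Since $|S|<T_r$, two chosen vectors $a,a'$ attain their maxima over $S$ at the same point $p$. Take $\sigma$ with $a\cdot\sigma>0>a'\cdot\sigma$.

Suppose that $v=z-p$ satisfies $\operatorname{osc}(v)<\tau\|v\|$ for some $z\in S$. Then $v=\lambda\sigma+e$ with $\|e\|<\tau\|v\|/2<\tau|\lambda|$. So $a\cdot v$ and $a'\cdot v$ have strictly opposite signs. This is impossible, since neither is positive. ∎

### Lemma 2

Let $\nu$ have at most $2q$ atoms and $|\nu|\le2$. Suppose that every nonempty subset of its support has a $(k,\tau)$-isolated point, where $2\le k\le r$ and $0<\tau\le1$. Then, with $C$ depending also on $\tau$,
$$W(\nu)\le C\|f_\nu\|_\infty,\qquad W(\nu)^{k+1}\le C\|f_\nu\|_2^2.$$

### Proof

For $0<\varepsilon\le1$, let $\|f\|_{(\varepsilon)}$ be the supremum of the averages of $|f|$ over subsets of $K$ of volume at least $\varepsilon^{k-1}$. This is a norm, and
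$$\|f\|_{(\varepsilon)}\le\min\{\|f\|_\infty,\ \varepsilon^{-(k-1)/2}\|f\|_2\}.$$
Put $A(\nu)=\|f_\nu\|_{(\varepsilon)}+\varepsilon$.

Let $p$ be an isolated atom, with index set $I$ and signs $\sigma$. Let $d\le1$ be its distance to the nearest other atom, or $d=1$ if there is none, and put $h=\tau d/2$. Fix $i_0\in I$. Let $E$ be the set of $x$ with $x_i\in[0,1]$ for $i\notin I$ and
$$x_i=p_i+\sigma_iu_i,\qquad u_{i_0}\in[2,3],\qquad u_i-u_{i_0}\in[0,h/2]\qquad(i\in I).$$
Its volume is $(h/2)^{k-1}$. For $x\in E$ and $z\in Z$ we have $\|x-z\|=\max_{i\in I}v_i$, where $v_i=u_i-\sigma_i(z_i-p_i)\ge1$. Therefore
$$\sum_{J\subset I}(-1)^{|J|}g\Big(\Big\|x+h\sum_{i\in J}\sigma_ie_i-z\Big\|\Big)=\int -g'(s)\prod_{i\in I}1\{v_i\le s<v_i+h\}\,ds.$$
For an atom $z\ne p$ we have $\max v_i-\min v_i\ge\tau d-h/2\ge h$, so the right side vanishes. For $z=p$ it is at least $c_gh$.

Integrate against $\nu$ and average the absolute value over $E$, noting that all shifted points lie in $K$. If $h/2\ge\varepsilon$, this gives
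$$d\,|\nu(\{p\})|\le CA(\nu).$$
If $h/2<\varepsilon$, the same inequality is immediate.

Form $\nu'$ by moving the weight of $p$ to the nearest other atom, or by deleting it if there is none. Then $|\nu'|\le2$ and $W(\nu-\nu')\le CA(\nu)$. By (2), $A(\nu')\le CA(\nu)$. After at most $2q$ such steps we obtain $W(\nu)\le CA(\nu)$. Letting $\varepsilon\to0$ proves the first claim. The choice $\varepsilon=\min\{1,\|f_\nu\|_2^{2/(k+1)}\}$ proves the second. ∎

Removing atoms one at a time loses a factor at each step. To obtain a polynomial constant we measure the weight of a single cluster directly.

### Lemma 3

Let $\nu$ have support $S\subset Z$ with $1\le|S|\le n$. There are $B\subset S$ and $\delta\in(0,1]$ such that every point of $S\setminus B$ is at distance at least $\delta$ from the smallest box containing $B$, and
$$W(\nu)\le2n^2\delta\,|\nu(B)|.\tag{3}$$

### Proof

Split $S$ recursively into single points, dividing each set $B$ at a gap of length at least $\operatorname{diam}B/n$ in one coordinate. Put $\delta_S=1$, and $\delta_{B'}=\operatorname{diam}B/n$ for each child $B'$ of $B$. Diameters do not increase down the tree, so every node has the stated separation.

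Choose a point $z_B$ in each node. For $\|\varphi\|_{BL}\le1$,
$$\int\varphi\,d\nu=\varphi(z_S)\nu(S)+\sum_{B'\text{ child of }B}\big(\varphi(z_{B'})-\varphi(z_B)\big)\nu(B')\le n\sum_B\delta_B|\nu(B)|.$$
There are fewer than $2n$ nodes. ∎

A *wedge* is a set $\{z:\sigma_iz_i-z_1>b_i,\ i=2,\dots,r\}$ with $\sigma_i=\pm1$ and thresholds $b_i\ge-\infty$. Put $w(s)=-g'(3-s)$, which is smooth and positive on $[-1,1]$. For $0<h\le1$ define the measure $\nu^h$ by
$$\int\varphi\,d\nu^h=\frac1h\int_0^h\!\int\varphi(z-se_1)\,w(z_1-s)\,d\nu(z)\,ds.$$
Given $t\le r-1$ and signs $\sigma_2,\dots,\sigma_{t+1}$, put $y(z)=(\sigma_iz_i-z_1)_{2\le i\le t+1}$. A *cell* is a set $\{z:y(z)\in\prod_i(a_i,b_i]\}$, with infinite endpoints allowed.

### Lemma 4

1. For every wedge $V$ there is an explicit $x$, with $x$ and $x+he_1$ in $K$, such that $\nu^h(V)=(f_\nu(x)-f_\nu(x+he_1))/h$ for all rule bases $\nu$.
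2. Let $|S|\le n$. For uniformly random signs, with probability at least $1-\binom n22^{-t}$,
$$|z_1-z_1'|\le\|y(z)-y(z')\|\qquad\text{for all }z,z'\in S.\tag{4}$$
3. Let $P$ be a cell, let $H_i^\pm=\{\pm z_i-z_1>b_i^\pm\}$ for $i>t+1$, and let $H$ be the intersection of all the $H_i^\pm$. For $0<\eta\le1/2$ there is a linear combination $\Phi$ of wedge indicators such that:
   - only the given thresholds and $-\infty$ occur, and the absolute values of the coefficients sum to at most $2^t(2/\eta)^{10}$;
   - $\Phi=0$ outside $P$;
   - $|\Phi(z)-1_H(z)|\le\eta$ whenever $z\in P$ and $z\in H_i^+\cup H_i^-$ for every $i>t+1$.

### Proof

1\. Clipping the thresholds to $[-2,2]$ does not change $\nu^h(V)$. Put $x_1=3$ and $x_i=\sigma_i(3+b_i)$. For $z\in Z$ and $0\le s\le h$,
$$\|x+se_1-z\|=\max\Big\{3+s-z_1,\ \max_{i\ge2}(3+b_i-\sigma_iz_i)\Big\}.$$
The derivative of $g(\|x+se_1-z\|)$ in $s$ is therefore $-w(z_1-s)1_V(z-se_1)$ almost everywhere. Integrate in $s$ and $z$.

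2\. A pair satisfies (4) as soon as $\sigma_i(z_i-z_i')(z_1-z_1')\le0$ for one $i$. This fails with probability at most $2^{-t}$.

3\. Let $\theta\in[1/2,1]$. Independently for each $i>t+1$, impose $H_i^+$ with probability $1-\theta$, impose $H_i^-$ with probability $1-\theta$, and otherwise impose nothing. Let $\Phi_\theta(z)$ be $1_P(z)$ times the probability that $z$ satisfies the imposed conditions. Expanding $1_P$ shows that $\Phi_\theta$ is a combination of wedge indicators whose absolute coefficients sum to at most $2^t$. At the points in question $\Phi_\theta(z)=\theta^m$, where $m$ is the number of half-spaces $H_i^\pm$ that miss $z$.

We extrapolate to $\theta=0$. The map $\theta(\zeta)=(2\zeta+1)/(\zeta+2)$ preserves the unit disc, sends $-1/2$ to $0$, and sends $[0,1/8]$ into $[1/2,1]$. Take nodes $\zeta_j=j/(8M)$ for $0\le j\le M$, and let $c_j$ be the values of the Lagrange basis polynomials at $-1/2$. Then $\sum_jc_j=1$, and Hermite's remainder formula on the unit circle gives
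$$\Big|\sum_jc_j\theta(\zeta_j)^m\Big|\le2\Big(\frac{5/8}{7/8}\Big)^{M+1}\qquad(m\ge1).$$
Moreover,
$$\sum_j|c_j|\le\sum_j\frac{(5M)^M}{j!\,(M-j)!}\le(10e)^M\le(7/5)^{10M}.$$
Take the least $M$ with $2(5/7)^{M+1}\le\eta$, and put $\Phi=\sum_jc_j\Phi_{\theta(\zeta_j)}$. ∎

We next describe the singular part of a rule. Put $D=\partial_1\cdots\partial_r$, $\Sigma=\{\sigma\in\{\pm1\}^r:\sigma_1=1\}$ and $\pi(\sigma)=\prod_i\sigma_i$. For smooth $b$ of compact support,
$$\int g(\|u-z\|)\,Db(u)\,du=\sum_{\sigma\in\Sigma}\pi(\sigma)\int_{\mathbb R}G(s)\,b(z+s\sigma)\,ds,\qquad G=\begin{cases}-g'&r\text{ odd},\\ |g'|&r\text{ even}.\end{cases}\tag{5}$$
To see this, write $g(\|v\|)=g(\infty)+\int_0^\infty-g'(s)1\{\|v\|\le s\}\,ds$. The integral of $Db$ over a cube is the alternating sum of $b$ over its vertices. Pairing opposite vertices gives (5).

### Lemma 5

Let $m\ge1$ and $q\ge m^r2^{r^2}$. For all small $\delta$ there are probability measures $\mu,\mu'\in\mathcal R_q$ whose difference $\nu$ satisfies
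$$W(\nu)\ge\delta,\qquad\|f_\nu\|_\infty\le C\delta^2,\qquad\|f_\nu\|_2^2\le\begin{cases}C\delta^{r+1+2m}&r\text{ odd},\\ C(\delta^{r+1+2m}+\delta^{r+4})&r\text{ even}.\end{cases}$$

### Proof

Let $\Delta_vb=b-b(\cdot-\delta v)$, and let $z_0$ be the centre of $Z$. Put
$$b=\Big(\prod_{\sigma\in\Sigma}\Delta_\sigma^m\Big)1_{z_0+[0,\delta]^r},\qquad\nu=Db=\Big(\prod_i\Delta_{e_i}\prod_{\sigma\in\Sigma}\Delta_\sigma^m\Big)[z_0].$$
The weights of $\nu$ are the coefficients of a nonzero Laurent polynomial that does not depend on $\delta$, and they sum to zero. The atoms lie in $z_0+\delta\mathbb Z^r$, and each coordinate takes at most $m2^{r-1}+2\le m2^r$ values. After division by a constant, $\nu$ is thus a difference of two probability measures in $\mathcal R_q$ with disjoint supports. The test function equal to $\pm\delta/2$ on these supports gives $W(\nu)\ge\delta$.

By mollification, (5) holds for this $b$ almost everywhere, and its left side is the continuous function $f_\nu(z)$. In the term for $\sigma$, write $b=\Delta_\sigma^mb_\sigma$, where $b_\sigma$ is bounded and supported within $C\delta$ of $z_0$. Move the $m$ differences onto $G$. The $m$-th difference of $G$ is $O(\delta^m)$, except when $r$ is even and $|s|\le m\delta$, where it is $O(\delta)$.

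Hence $f_\nu$ vanishes outside tubes of total volume $O(\delta^{r-1})$ around the diagonals through $z_0$. On the tubes it is $O(\delta^{m+1})$. The only exception is a ball of radius $C\delta$ around $z_0$ for even $r$, on which it is $O(\delta^2)$. ∎

### Proof of Theorem 1

Part 1 follows from Lemma 1(2) and Lemma 2. Part 3 follows from Lemma 5 with $m=1$.

For part 2, let $\nu=\mu-\mu'\ne0$ have support $S$. Put $n=2q$ and $\nu^0=w(z_1)\nu$, so that $W(\nu)\le C_gW(\nu^0)$. Apply Lemma 3 to $\nu^0$, and let $\prod_i[l_i,u_i]$ be the smallest box containing $B$. Take $t=\lceil\log_2(2q^2)\rceil\le r-1$. Then $\binom n2<2^t\le n^2$, so we can fix signs satisfying (4).

Put $h_0=\delta/(20n)$. Call a threshold $b$ *safe* for a functional $\pm z_i-z_1$ if that functional has no value in $[b-h_0,b]$ on $S$. Every interval of length $\delta/10$ contains a safe threshold. Partition space into cells with safe thresholds and sides at most $\delta/4$.

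Let $P$ be a cell containing a point $p\in B$. By (4), every $z\in S\cap P$ has $|z_1-p_1|<\delta/4$, and hence $|z_i-p_i|<\delta/2$ for $i\le t+1$. For $i>t+1$ choose safe thresholds
$$b_i^+\in l_i-p_1-\tfrac\delta2+[0,\tfrac\delta{10}],\qquad b_i^-\in-u_i-p_1-\tfrac\delta2+[0,\tfrac\delta{10}].$$
A point of $S\cap P$ lies in $H_i^+$ if $z_i\ge l_i$, and outside it if $z_i\le l_i-\delta$. It lies in $H_i^-$ if $z_i\le u_i$, and outside it if $z_i\ge u_i+\delta$. So it always lies in $H_i^+\cup H_i^-$, and it lies in $H$ exactly when it belongs to $B$.

Let $\Phi$ be the sum of the functions of Lemma 4(3) over the at most $n$ cells that meet $B$. Then $|\Phi-1_B|\le\eta$ on $S$. Since the thresholds are safe, $\Phi$ takes equal values at points of $S$ closer than $h_0/2$. Hence $\|\Phi-1_B\|_{BL}\le4\eta/h_0$ on $S$.

Safety also gives $\Phi(z-se_1)=\Phi(z)$ for $z\in S$ and $0\le s\le h\le h_0$. Thus $\int\Phi\,d\nu^h=\int\Phi\rho\,d\nu^0$, where
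$$\rho(z)=\frac1{h\,w(z_1)}\int_0^hw(z_1-s)\,ds,\qquad\|\rho-1\|_{BL}\le C_gh.$$
Write $\Phi\rho-1_B=(\Phi-1_B)\rho+1_B(\rho-1)$, and note that $\|1_B\|_{BL}\le1/\delta$ on $S$. With (3) and Lemma 4(1),
$$\frac{W(\nu^0)}{2n^2}\le\delta|\nu^0(B)|\le\frac{2\delta}h\,n^3\Big(\frac2\eta\Big)^{10}\|f_\nu\|_\infty+C_g(n\eta+h)W(\nu^0).$$
Choose $\eta=c_g/n^3$ and $h=c_g\delta/n^2$, with $c_g$ so small that $h\le h_0$ and the last term is at most half of the left side. Then $W(\nu^0)\le C_gn^{37}\|f_\nu\|_\infty$. ∎

## Estimation Properties of the Fuzzy Minimum System

Suppose now that we observe $N$ independent pairs $(X,f_\mu(X)+e)$, with $X$ uniform on $K$ and $e$ an independent standard normal error. Let $N(\varepsilon)$ be the least $N$ for which some estimator achieves $W(\hat\mu-\mu)\le\varepsilon$ with probability at least $2/3$ for every $\mu\in\mathcal R_q$. Define
$$\kappa=\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}.$$

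### Theorem 2

1. If $q<2^{r-1}$, then $\lfloor\log_2q\rfloor+2\le\kappa\le\lfloor\log_2q\rfloor+3$.
2. If $2^{r-1}\le q<T_r/2$, then $\kappa=r+1$.
3. If $r$ is even and $g''(0)\ne0$, then $\kappa\le r+4$ for every $q$, with equality for $q\ge2^{r^2+r}$.
4. If $r$ is odd, $g$ is real-analytic and $q\ge2^{r^2}$, then
$$r+1+2\lfloor2^{-r}q^{1/r}\rfloor\le\kappa\le2r\big((2q)^{1/r}+1\big).$$

The upper bounds are attained by least squares over a finite grid of rule bases. The lower bounds hold already for nonnegative weights of sum one.

### Proof

Write $\nu=\mu-\mu'$ and $n=2q$. We use two standard reductions.

(I) *If $W(\nu)^\theta\le C\|f_\nu\|_2^2$ for all pairs in $\mathcal R_q$, then $\kappa\le\theta$.* Apply least squares over a $1/N$-net of $(\mathcal R_q,W)$ with at most $N^C$ elements. Moving $\mu$ to the net changes the law of the sample by $o(1)$ in total variation, so assume that $\mu$ is in the net. By Chernoff's bound, $\mu'$ fits at least as well as $\mu$ with probability at most
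$$\big(\mathbb E\,e^{-f_\nu(X)^2/8}\big)^N\le\exp(-cN\|f_\nu\|_2^2).$$
A union bound gives $N(\varepsilon)=O(\varepsilon^{-\theta}\log(1/\varepsilon))$.

(II) *If for all small $\delta$ some pair has $W(\nu)\ge\delta$ and $\|f_\nu\|_2^2\le C\delta^\theta$, then $N(\varepsilon)\ge c\varepsilon^{-\theta}$ for small $\varepsilon$.* The two laws have Kullback–Leibler divergence at most $CN\delta^\theta$. Take $\delta=3\varepsilon$ and use Pinsker's inequality.

*Parts 1 and 2.* The upper bounds follow from (I) and Lemmas 1 and 2, with $k=\lfloor\log_2q\rfloor+2$ and $k=r$ respectively.

For the lower bounds put $k=\min\{r,\lfloor\log_2q\rfloor+1\}$. Let $\mu$ and $\mu'$ be uniform on the even and the odd vertices of $\{0,\delta\}^k\times\{0\}^{r-k}$. Then $W(\nu)=\delta$ and $|f_\nu|\le C\delta$. If $|x_i|+2\delta\le|x_j|$ for some $i,j\le k$, coordinate $i$ does not affect any of the distances $\|x-z\|$, and the terms of $f_\nu(x)$ cancel in pairs. The remaining $x\in K$ have volume $O(\delta^{k-1})$. So $\|f_\nu\|_2^2\le C\delta^{k+1}$, and (II) applies.

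The lower bounds in parts 3 and 4 follow from Lemma 5 and (II). For the upper bounds, take $B$ and $\delta$ from Lemma 3. Since $|\nu|\le2$, inequality (3) gives
$$\delta\ge cW(\nu).\tag{6}$$

We also need the Turán–Nazarov inequality [11]. Let $F$ be a sum of at most $n$ complex exponentials with real frequencies, $J$ an interval, and $J'\subset J$ a set of positive measure. Then $\sup_J|F|\le(C_0|J|/|J'|)^{n-1}\sup_{J'}|F|$, with $C_0$ absolute. Take for $J'$ the part of a fixed interval on which $|F|^2$ is at most twice its mean, and apply the result in each variable in turn. For any fixed cube $Q$ and any $F(\xi)=\sum_{j\le n}c_je^{\mathrm i\xi\cdot y_j}$ with $y_j\in\mathbb R^r$, we obtain
$$|F(\xi)|\le C(1+\|\xi\|)^{nr}\|F\|_{L^2(Q)},\tag{7}$$
with $C$ independent of the frequencies.

*Upper bound in part 3.* Here $G(s)=\gamma|s|+G_1(s)$ with $\gamma=-g''(0)>0$, where $G_1$ is $C^2$ and $G_1''$ is locally Lipschitz. Fix a smooth $b_0\ne0$ supported in $[-1,1]^r$. Write $\partial_\sigma=\sigma\cdot\nabla$, and put
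$$b=\prod_{\sigma\in\Sigma}\partial_\sigma^3\,b_0,\qquad b_\sigma=\prod_{\sigma'\ne\sigma}\partial_{\sigma'}^3\,b_0,\qquad\chi=2\gamma\sum_{\sigma\in\Sigma}\pi(\sigma)\,\partial_\sigma b_\sigma.$$
Up to a nonzero constant, $\hat\chi$ equals $\hat b_0\prod_\sigma(\sigma\cdot\xi)^3\sum_\sigma\pi(\sigma)(\sigma\cdot\xi)^{-2}$. The terms of the last sum have poles on different hyperplanes, so $\chi\ne0$.

Let $h<\delta/2$, and let $x$ be within $h$ of $B$. Apply (5) to $b((u-x)/h)$, and integrate by parts three times in each term. The right side becomes
$$h^2\chi\Big(\frac{z-x}h\Big)-h^3\sum_\sigma\pi(\sigma)\int G_1'''(s)\,b_\sigma\Big(\frac{z-x+s\sigma}h\Big)ds.$$
The second term has $BL$ norm $O(h^3)$ as a function of $z\in Z$. The first vanishes at the atoms outside $B$. Integrating against $\nu$ and using the Cauchy–Schwarz inequality on the left side gives
$$\Big|\int_B\chi\Big(\frac{z-x}h\Big)d\nu(z)\Big|\le Ch^{-2-r/2}\|f_\nu\|_2+ChW(\nu).$$

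As a function of $x$, this integral is supported within $h$ of $B$, a set of volume $O(h^r)$. Its squared $L^2$ norm is at least $ch^r|\nu(B)|^2$. This follows from Plancherel's theorem and (7) at $\xi=0$, with a cube $Q$ on which $|\hat\chi|$ is bounded below. So $|\nu(B)|$ satisfies the bound in the last display, with larger constants.

Take $h=c\delta$ with $c$ small. Then (3) gives $W(\nu)\le C\delta^{-1-r/2}\|f_\nu\|_2$, and (6) gives $W(\nu)^{r+4}\le C\|f_\nu\|_2^2$. Apply (I).

*Upper bound in part 4.* Choose a basis $v_1,\dots,v_r$ of $\mathbb R^r$ from $\Sigma$. Write $z=\sum_iy_iv_i$ and $E(\xi)=\int e^{\mathrm i\xi\cdot y}\,d\nu$. We first bound $E$ near the coordinate hyperplanes and then propagate the bound.

*Step 1.* For each $i$,
$$|E(\xi)|\le C(1+\|\xi\|)^r(1+|\xi_i|)^n\|f_\nu\|_2.\tag{8}$$
Put $\sigma=v_i$. Since $z_1=\sum_jy_j$, we have $\xi\cdot y=\xi_iz_1+\omega\cdot z$ with $\omega\perp\sigma$ and $\|\omega\|\le C\|\xi\|$. Let $\lambda$ be the image of $e^{\mathrm i\omega\cdot z}\nu$ under $z\mapsto z_1$. Apply (5) to
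$$b(u)=e^{\mathrm i\omega\cdot u}\rho(u_1)\prod_{j\ge2}\rho_1(\sigma_ju_j).$$
Here $\rho$ is any smooth function supported in $(3,3.5)$ with $\|\rho\|_{C^1}\le1$, and $\rho_1$ is a fixed cutoff supported in $(0,5)$ and equal to one on $[1,4.5]$. For $z\in Z$ only the term for $\sigma$ survives. Hence
$$\sup_\rho\Big|\int\rho\,(g'*\lambda)\Big|\le C(1+\|\xi\|)^r\|f_\nu\|_2.$$

Write $\lambda=\sum_{j\le n}a_j\ell_j$, where $\ell_j$ is the divided difference at the first $j$ of $n$ nodes in $[0,1]$ that include its atoms. These functionals depend continuously on the nodes and stay linearly independent when nodes coincide.

We claim that the left side of the last display is at least $c\sum_j|a_j|$. Otherwise compactness yields a nonzero distribution $U$ of finite support with $g'*U=0$ on $(3,3.5)$, and hence on $\mathbb R$ by analyticity. But $g'$ is integrable and $\hat U$ has isolated zeros, so this would force $g'=0$. Since $|E(\xi)|\le\sum_j|a_j||\xi_i|^{j-1}$, we obtain (8).

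*Step 2.* Fix a Schwartz function $\Gamma\ge0$ with $\Gamma(0)>0$ and $\hat\Gamma$ supported in $[-1,1]^r$, and put $\|F\|_\Gamma^2=\int|F|^2\Gamma$. Exponentials whose frequencies are at distance at least one are orthogonal in this norm. Let $F^{i,L}$ denote $F$ with $\xi_i$ replaced by $\xi_i/L$, and put $m=\lfloor n^{1/r}\rfloor$.

We claim that there is $L_0$ such that every sum $F$ of at most $n$ exponentials with real frequencies satisfies, for some $L\in[2,L_0]$,
$$\|F\|_\Gamma^2\le\frac{L^{2m}}r\sum_i\|F^{i,L}\|_\Gamma^2.\tag{9}$$

First let the frequencies lie in $[-d,d]^r$. We show that a single $L=L(d)\ge2$ works. Such sums are reproduced by convolution with a fixed kernel whose Fourier transform is smooth and compactly supported. By (7), any family of them that is bounded in $\|\cdot\|_\Gamma$ is therefore bounded on compact subsets of $\mathbb C^r$.

If no $L$ works, take counterexamples $F_L$ of norm one with $L\to\infty$. A subsequence converges to an entire function $F$, and $\|F\|_\Gamma=1$ by (7) and dominated convergence. The matrix $(\partial^{\alpha+\alpha'}F(0))_{\alpha,\alpha'}$ is a limit of matrices of rank at most $n$. So the derivatives of $F$ span a space of dimension at most $n$.

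The functions $L^mF_L^{i,L}$ are also bounded in norm. By Cauchy's estimates, $L^{m-j}\partial_i^jF_L$ is locally bounded on $\{\xi_i=0\}$. Thus $\partial_i^jF=0$ there for $j<m$, and every monomial of $F$ is divisible by $(\xi_1\cdots\xi_r)^m$. The derivatives $\partial^\alpha F$ with $\alpha\in\{0,\dots,m\}^r$ then have distinct lowest monomials in the graded lexicographic order, so they are linearly independent. This contradicts $(m+1)^r>n$.

For arbitrary frequencies, start with one-point clusters and $d=0$. Whenever two clusters are closer than $L(d)$, merge them and replace $d$ by $2d+L(d)$. After fewer than $n$ steps the clusters have diameter at most $d$ and mutual distances at least $L=L(d)$. Each cluster satisfies (9), because translating its frequencies changes neither side. The clusters are orthogonal in $F$ and in every $F^{i,L}$. Summing over them proves the claim.

*Step 3.* Put $R=r/\delta$. In $E(R\xi)$ the atoms of $B$ are orthogonal to the others, so (7) gives $|\nu(B)|\le C\|E(R\,\cdot)\|_\Gamma$.

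By (9), in $E(R_1\xi_1,\dots,R_r\xi_r)$ we can divide some $R_i$ by some $L\in[2,L_0]$ at the cost of a factor $L^m$. Start from $(R,\dots,R)$ and stop when some $R_i\le1$. The product of the factors $L$ is at most $L_0R^r$, and (8) bounds the final norm by $CR^r\|f_\nu\|_2$. Hence $|\nu(B)|\le CR^{r(m+1)}\|f_\nu\|_2$.

With (3) and (6) this gives $W(\nu)^{2r(m+1)}\le C\|f_\nu\|_2^2$. Apply (I). ∎

## Differentiable Substitutes

The quasi-minimum of [6] applies $\min(a,b)=\frac12(a+b-|a-b|)$ recursively, with $|s|$ replaced by $\alpha^{-1}\ln\big(\cosh(\alpha s)(1+\tanh^2(\alpha s))\big)$. For finite $\alpha$ the resulting rule is infinitely differentiable, as is the product rule. The known moment matching argument [7, 10] therefore applies to both. We include it to complete the comparison.

### Lemma 6

Replace $g(\|x-z\|)$ in (1) by $\phi(x-z)$, where $\phi$ is infinitely differentiable.

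1. Then $N(\varepsilon)\ge c\varepsilon^{-(4q-2)}$ for small $\varepsilon$, and $\Lambda(q,r)=\infty$ for $q\ge2$.
2. For $\phi(x)=\prod_ie^{-x_i^2}$, accuracy $1/(4q)$ with probability $2/3$ requires at least an absolute constant times $(2q-1)^{2q-1}$ evaluations with standard normal noise. This holds even for adaptively chosen inputs and nonnegative weights.

### Proof

Put $m=2q-1$. For $0\le j\le m$, give the point $j\delta e_1$ the weight $2^{1-m}\binom mj$. Let $\mu$ collect the even $j$ and $\mu'$ the odd $j$. Both are probability measures with $q$ atoms, and $W(\mu-\mu')\ge\delta$. Their outputs differ by an $m$-th finite difference, which is at most $2^{1-m}\delta^m\sup_{K-Z}|\partial_1^m\phi|$. Together with (II), this proves part 1.

For the Gaussian, the Fourier integral gives $|\partial_1^m\phi|\le2^mm^{m/2}$. With $\delta=1/m$, each evaluation contributes at most $2m^{-m}$ to the Kullback–Leibler divergence. Pinsker's inequality gives part 2. ∎

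## Optimization Implications

Non-differentiability is usually counted as a computational drawback of the minimum. When the inputs can be chosen, it permits a global method, in contrast with Lemma 6(2). We count arithmetic operations and evaluations of $g'$ at unit cost.

### Theorem 3

Suppose that $f_\mu$ can be evaluated at chosen points of $K$, with independent standard normal errors.

1. Let $r\ge2\log_2q+7$, let $0<\varepsilon<1$, and let $\mu\in\mathcal R_q$ have nonnegative weights. With probability at least $2/3$, a randomized algorithm returns a rule base $\hat\mu$ with at most $q$ rules and $W(\hat\mu-\mu)\le\varepsilon$. It uses at most $C_g(qr/\varepsilon)^A$ evaluations and operations, where $A$ is an absolute constant.
2. The sign condition cannot be dropped. If $q=2^k$ with $1\le k\le r$, then accuracy $1/5$ with probability $2/3$ on all of $\mathcal R_q$ requires at least $\binom rk/(3q)$ evaluations, even without noise. For $q=r$ this is superpolynomial.

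### Proof

1\. Put $t=\lceil2\log_2q\rceil+4$, so that $t+2\le r$. Put
$$\gamma=\frac{\varepsilon}{100qr},\qquad h=\frac\gamma{100qr},\qquad\lambda=\frac\varepsilon q.$$
Draw the signs defining $y(z)$ at random. Lay a randomly shifted grid of mesh $\gamma$ on each coordinate of $y$, and one of mesh $\varepsilon$ on each $z_i$ with $i>t+1$. Except with probability $1/32+qth/\gamma+8qr\gamma/\varepsilon<1/6$, the following hold:

(a) the centres satisfy (4);

(b) each of the segments $\{z_j-se_1:0\le s\le h\}$ that carry $\mu^h$ lies in a single cell of the first grid;

(c) no coordinate $z_i$ of a centre, $i>t+1$, is within $4\gamma$ of the second grid.

We have $2^t=O(q^2)$. By Lemma 4(1) and averaging, the $\mu^h$-mass of a cell can be estimated at polynomial cost, with any inverse polynomial error and failure probability. The same holds for the intersection of a cell with a half-space $\{\pm z_r-z_1>b\}$. It also holds for the integrals $\int\Phi\,d\mu^h$ from Lemma 4(3), by sampling the random conditions that define $\Phi_\theta$. We arrange that all the estimates below are accurate with probability at least $5/6$.

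*Finding the cells.* Subdivide along the first grid, one coordinate of $y$ at a time. Estimate each mass to within $\lambda$, and keep a piece only if its estimate exceeds $2\lambda$. Kept pieces have mass above $\lambda$, so by (b) at most $q$ are kept at each stage. Discarded pieces have mass at most $3\lambda$.

*Finding the first $t+1$ coordinates.* Let $P$ be a surviving cell. By (a) and (b), $z_1$ varies by at most $2\gamma$ on the support of $\mu^h$ in $P$. We have
$$\int_P(4-2z_1)\,d\mu^h=\sum_\pm\int_{-2}^2\mu^h\big(P\cap\{\pm z_r-z_1>b\}\big)\,db.$$
The integrands are monotone and $\mu^h(P)>\lambda$. Riemann sums of polynomial length therefore give the mean of $z_1$ on $P$ to within $\gamma$. Call this estimate $\hat z_1$. Then $|z_1-\hat z_1|\le3\gamma$ on the support in $P$, and $z_2,\dots,z_{t+1}$ are known to within $4\gamma$.

*Finding the remaining coordinates.* Let $(l,u)$ be an interval of the second grid in coordinate $i$. By (c), on the support in $P$,
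$$z_i>l\iff z_i-z_1>l-\hat z_1,\qquad z_i<u\iff-z_i-z_1>-u-\hat z_1.$$
Every point satisfies at least one of these two conditions. Lemma 4(3), with $\eta=c_g\lambda$, thus lets us estimate to within $\lambda$ the mass of $P$ intersected with any product of such intervals. Continue the subdivision through coordinates $t+2,\dots,r$, discarding pieces as before.

Each final piece determines a point $\hat z\in Z$ within $\varepsilon$ of all its centres, after clipping to $Z$. Give this point the estimated mass of the piece divided by $w(\hat z_1)$. Since the weights are nonnegative, the discarded rules have total weight at most $C_gq\lambda$. The errors in the remaining weights sum to at most $C_g(\varepsilon+q\lambda)$. Hence $W(\hat\mu-\mu)\le C_g\varepsilon$, and it remains to rescale $\varepsilon$.

2\. Choose a uniformly random set $I$ of $k$ coordinates, and independent random bits $a_j$ for $j\notin I$. Let $\mu$ give the weights $\pm2^{-k}$, alternating with parity, to the points of $\{0,1\}^r$ that agree with $a$ outside $I$. Then $W(\mu)\ge1/2$.

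Fix $x$, and order the coordinates by decreasing $M_j=\max\{|x_j|,|x_j-1|\}$. Let $i$ be the last element of $I$. If some earlier $j\notin I$ has $|x_j-a_j|=M_j$, then coordinate $i$ affects no distance, and $f_\mu(x)=0$. Summing over the position $l$ of $i$ gives
$$\mathbb P\big(f_\mu(x)\ne0\big)\le\binom rk^{-1}\sum_{l\ge k}\binom{l-1}{k-1}2^{k-l}=q\binom rk^{-1}.$$
An algorithm with $N$ evaluations therefore runs identically on $\mu$ and on the zero rule base, except with probability $Nq/\binom rk$. Success on both requires this to be at least $1/3$. ∎

## Conclusions

For smooth membership functions of a known common width, the minimum rule has a provable advantage over the product when the aim is to recover the rules. Its parameters are Lipschitz stable up to $2^{(1+o(1))r^2}$ rules, whereas smooth systems lose this property at two rules. Within that range, the exponent of the sample size drops from linear in $q$ to at most logarithmic. Replacing the minimum by a fixed smooth substitute gives up both benefits.

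Some gaps remain. Theorem 2(1) determines the exponent only to within one, and Theorem 2(4) only up to factors depending on $r$. The stability threshold is sharp on the logarithmic scale. The algorithm needs chosen inputs, and the comparison does not cover normalized systems, unknown widths or membership functions with corners.
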